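\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Directional optimality and the attracting points of a relaxed projected gradient method on semialgebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give necessary and sufficient second-order conditions for a stationary point to attract a relaxed projected gradient method. The objective is $C^2$ with a Lipschitz gradient, and the feasible set is any closed semialgebraic set. No convexity, constraint qualification, strict complementarity or active manifold is assumed. The conditions involve \emph{stable directions}: directions of local optimality at which the second-order growth rate is locally smallest and from which the projection does not jump away. The following holds for almost every admissible scaling matrix. With a constant relaxation parameter $\gamma\in(0,1)$ and no noise, a non-null set of starting points converges to the point with a linear rate in $(1-\gamma,1)$ if and only if a stable direction exists. Now add independent, centered, bounded, nondegenerate noise with a density, and take steps $\theta/k$ with $\theta>1/2$ outside a finite set. Then a noncritical stationary point can be the limit with positive probability if and only if it is a local minimizer or has a stable direction whose growth rate is below $1/(2\theta)$.

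\medskip
\noindent{\bf Key words.}\quad directional local optimality, second-order optimality condition, second subderivative, projected gradient method, saddle point avoidance, semialgebraic set
\end{abstract}

\section{Introduction}

We study the set-constrained problem
\begin{equation}\label{op}
\min f(x)\quad\text{s.t.}\quad g(x)\in K .
\end{equation}
Our standing assumptions are that $f:\R^n\to\R$ is $C^2$ with an $L$-Lipschitz gradient and that the feasible set $C:=g^{-1}(K)$ is nonempty, closed and semialgebraic. With $g$ polynomial, this covers nonlinear, second-order cone and semidefinite constraints, the corresponding complementarity constraints, and bounds on sparsity or rank. The objective need not be semialgebraic.

Second-order optimality conditions for \eqref{op} are developed in \cite{BS,MMS} for convex $K$ and in \cite{GYZ} for nonconvex $K$. Ouyang, Ye and Zhang \cite{OYZ} introduced local optimality \emph{in a direction}, gave second-order conditions for it, and proposed applying these conditions to algorithms. A point that is optimal in one direction may well be a saddle point. We ask when a gradient method treats such a point as a solution.

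Without constraints, nondegenerate saddle points are avoided by randomly initialized gradient descent \cite{Lee} and by noisy gradient descent \cite{Pem}, although they are optimal in every direction of positive curvature. On a closed set, the accumulation points of the projected gradient method satisfy strong first-order conditions \cite{OW,Pau}. Saddle avoidance has been extended to nonsmooth problems at points with an active manifold \cite{DD,DDJ,BHS}, a hypothesis that corresponds to strict complementarity. Some cases without strict complementarity are treated for sparse optimization in \cite{Sparse}. In general, however, avoidance fails. Nouiehed, Lee and Razaviyayn \cite{NLR} found a saddle point with one linear constraint that attracts an open set of starting points; see also \cite{DD}, and \cite{Li} for stochastic subgradient methods. To our knowledge, no criterion was available that separates the attracting saddle points of a general feasible set from the others.

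We give such a criterion for the following method. Fix a symmetric scaling matrix $A\succ LI$ and put
$$G(x):=Ax-\nabla f(x),\qquad P_A(z):=\mathop{\rm argmin}_{x\in C}\{\tfrac12\langle Ax,x\rangle-\langle z,x\rangle\}.$$
Thus $P_A(z)$ is the projection of $A^{-1}z$ onto $C$ in the norm defined by $A$. Given steps $\gamma_k\in(0,1]$ and gradient errors $\xi_k$, the iteration is
\begin{equation}\label{alg}
x_k\in P_A(z_k),\qquad z_{k+1}=(1-\gamma_k)z_k+\gamma_k\big(G(x_k)-\xi_k\big).
\end{equation}
For $\gamma_k=1$ and $\xi_k=0$ this is the scaled projected gradient method. For convex $C$ and $A$ a multiple of the identity, it is the normal map-based stochastic gradient method of Qiu, Jiang and Milzarek \cite{QJM}.

Let $\bar x$ be a fixed point, that is, $\bar x\in P_A(G(\bar x))$. Almost every $A\succ LI$ with this property is \emph{admissible}, meaning that the property survives a small decrease of $A$. Put $H:=\nabla^2f(\bar x)$ and $M:=A-H\succ0$. We use the second subderivative of the problem and a normalized version of it, the \emph{growth rate}:
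\begin{equation}\label{hw}
h(d):=\liminf_{\substack{t\downarrow0,\ d'\to d\\ \bar x+td'\in C}}\frac{f(\bar x+td')-f(\bar x)}{t^2/2},\qquad
\omega(d):=\frac{h(d)}{h(d)+\langle Md,d\rangle}\quad(d\ne0),
\end{equation}
with $\omega(d):=1$ when $h(d)=+\infty$. The inequality $\omega(d)>0$ says exactly that $\bar x$ is a local minimizer with second-order growth in direction $d$. We call $d$ \emph{stable} if it is, in addition, a strict local minimizer of $\omega$ among directions and satisfies a no-jump inequality (Definition~\ref{stable}).

Our main results are the following. Each sufficiency statement holds for every admissible $A$, and each necessity statement for almost every admissible $A$.
\begin{itemize}
\item Let $\xi_k=0$ and $\gamma_k=\gamma\in(0,1)$. A non-null set of starting points converges to $\bar x$ with a linear rate in $(1-\gamma,1)$ if and only if there is a stable direction. For almost every such starting point, the iterates arrive along a stable direction $d$ with the exact rate $1-\gamma\omega(d)$ (Theorem~\ref{det}).
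\item Let the noise be independent, centered, bounded and nondegenerate, with a density. Let $\bar x$ be noncritical, which is the analogue of having a nonsingular Hessian. Take $\gamma_k=\theta/k$ with $\theta>1/2$ outside a finite set. Then $\bar x$ is the limit with positive probability, for some initialization, if and only if
$$\bar x\text{ is a local minimizer}\quad\text{or}\quad 2\theta\,\omega(d)<1\text{ for some stable direction }d.$$
For $\gamma_k=\theta k^{-\alpha}$ with $1/2<\alpha<1$, the second alternative disappears (Theorem~\ref{sto}). So the constant $\theta$ can decide whether a saddle point is avoided, which does not happen at a nondegenerate smooth saddle point.
\item At a proximally stationary point, the directional sufficient conditions of \cite{OYZ} make $d$ stable for all sufficiently large multiples of a given scaling matrix, provided the second-order tangent set is nonempty (Corollary~\ref{oyz}).
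\end{itemize}

The genericity here concerns a parameter of the method. In \cite{DD,DDJ} the objective is perturbed by a generic linear function, which removes the degenerate points that we classify. We do not prove necessity for the unrelaxed method or for exceptional matrices $A$, and the latter may include the multiples of the identity.

The proofs view \eqref{alg} near $\bar x$ as a perturbed power method for a convex homogeneous function. The key step is Theorem~\ref{generic}. It says that for almost every admissible $A$ the projection is asymptotically smooth around each of the relevant eigenvectors, however singular $C$ is. Several tools come from elsewhere. The monotonicity argument is that of the generalized power method \cite{JNRS}, and blowing up a gradient trajectory is standard in work on Thom's conjecture \cite{KMP}. Dimension counts on subdifferential graphs appear in \cite{DIL}, and relaxation is used to control null sets in \cite{DD}. The threshold $2\theta\omega=1$ is familiar from convergence rates in stochastic approximation \cite{Chung}.

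Section 2 introduces stable directions and the blow-up of the projection. Section 3 proves the genericity theorem. Section 4 contains the conditions for attraction, their consequences and examples.

\section{Notations and Preliminary Results}

We write $\Sp$ for the unit sphere of $\R^n$, $\|d\|_M^2:=\langle Md,d\rangle$ and $a_+:=\max\{a,0\}$. The indicator function, tangent cone and limiting normal cone of $C$ are $\delta_C$, $T_C$ and $N_C$, as in \cite{RW}. The letter $c$ denotes positive constants that may change from line to line. ``Almost every matrix'' refers to Lebesgue measure on the symmetric matrices, a space of dimension $N:=n(n+1)/2$.

We use the following facts about semialgebraic sets and maps \cite{BCR}.
\begin{itemize}
\item Sets defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic function of one variable has one-sided limits in $[-\infty,+\infty]$.
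\item The domain of a semialgebraic function splits into finitely many connected semialgebraic $C^2$ manifolds, on each of which the function is $C^2$.
\item One has $\dim({\rm cl}\,S\setminus S)<\dim S$ for $S\ne\emptyset$, and semialgebraic maps do not increase dimension.
\item If the fibers of a semialgebraic map $S\to S'$ have dimension at most $j$, then $\dim S\le\dim S'+j$. If $\dim S\le m$, then a semialgebraic map $S\to\R^m$ has finite fibers outside a semialgebraic set of dimension less than $m$.
\end{itemize}

\subsection{Directional Optimality and Stable Directions}

Fix $\bar x\in C$. For $d\ne0$ and $\rho,\delta>0$, let $V_{\rho,\delta}(d)$ consist of $0$ and all $u$ with $0<\|u\|\le\delta$ and $\big\|u/\|u\|-d/\|d\|\big\|\le\rho$. Following \cite{OYZ}, $\bar x$ is a \emph{local minimizer in direction $d$} if, for some $\rho,\delta>0$ and $\kappa\ge0$,
$$f(x)\ge f(\bar x)+\kappa\|x-\bar x\|^2\qquad\forall x\in C\cap(\bar x+V_{\rho,\delta}(d)).$$
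If one can take $\kappa>0$, then \emph{second-order growth holds in direction $d$}. By \eqref{hw}, this is equivalent to $h(d)>0$. The function $h$ is lower semicontinuous and positively homogeneous of degree two. It is nonnegative if $\bar x$ is a local minimizer, and $\bar x$ is a strict local minimizer if $h>0$ on $\Sp$. For formulas expressing $h$ through the Lagrangian of \eqref{op}, see \cite[Theorem 13.14]{RW} and \cite{MMS}.

The point $\bar x$ is a fixed point for $A$ if and only if
\begin{equation}\label{fix}
2\nabla f(\bar x)(x-\bar x)+\langle A(x-\bar x),x-\bar x\rangle\ge0\qquad\forall x\in C.
\end{equation}

\begin{definition}
The point $\bar x$ is \emph{proximally stationary} if \eqref{fix} holds for some $A$. A matrix $A\succ LI$ is \emph{admissible} at $\bar x$ if \eqref{fix} holds with $A-\varepsilon I$ in place of $A$ for some $\varepsilon>0$. A proximally stationary point is \emph{noncritical} if there are no $d\ne0$ and $c>0$ such that $h(d)$ is finite and
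\begin{equation}\label{crit}
h(d')\ge h(d)-c\|d'-d\|^2\qquad\forall d'\in\R^n.
\end{equation}
\end{definition}

The matrices satisfying \eqref{fix} form a convex set, whose boundary is null. Hence almost every $A\succ LI$ satisfying \eqref{fix} is admissible. From now on $A$ is admissible unless stated otherwise. Then $h(d)+\|d\|_M^2\ge\varepsilon\|d\|^2$. So $\omega$ is well defined, lower semicontinuous, bounded below and at most $1$, and it has the sign of $h$.

\begin{definition}[Stable Direction]\label{stable}
A vector $d\ne0$ is a \emph{stable direction} for $A$ if
\begin{enumerate}[{\rm (a)}]
\item $0<\omega(d)<1$;
\item $\omega(d')>\omega(d)$ for all $d'\notin\R_+d$ near $d$;
\item $\displaystyle(1-\omega(d'))\,\frac{\langle Md,d'\rangle_+^2}{\|d\|_M^2\|d'\|_M^2}<1-\omega(d)$ for all $d'\notin\R_+d$.
\end{enumerate}
\end{definition}

Condition (a) is second-order growth in direction $d$ with a finite modulus. Condition (c) prevents the projection from jumping to a distant, better direction.

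\subsection{Blow-Up of the Projection}

Put $h_0:=h$, and for $t>0$ put
$$h_t(d):=2t^{-1}\nabla f(\bar x)d+\langle Hd,d\rangle+\delta_C(\bar x+td).$$
For $t\ge0$ define
\begin{equation}\label{psi}
\psi_t(u):=\max_d\big\{\langle u,d\rangle-\tfrac12h_t(d)-\tfrac12\|d\|_M^2\big\},
\end{equation}
and let $\Pi_t(u)$ be the set of maximizers. By Taylor's formula, $h$ is the lower epi-limit of $h_t$ as $t\downarrow0$. All these objects are therefore semialgebraic. Substitution gives, for $s>0$,
\begin{equation}\label{scale}
P_A(G(\bar x)+u)=\bar x+\Pi_1(u),\qquad \Pi_t(su)=s\Pi_{st}(u),\qquad\psi_t(su)=s^2\psi_{st}(u).
\end{equation}

\begin{lemma}\label{blow}
\begin{enumerate}[{\rm (i)}]
\item Each $\psi_t$ is convex and $\emptyset\ne\Pi_t(u)\subseteq\partial\psi_t(u)$. Uniformly in $t$, one has $0\le\psi_t(u)\le c\|u\|^2$ and $\|d\|\le c\|u\|$ for $d\in\Pi_t(u)$.
\item If $0\le t_j\to0$ and $u_j\to u$, then $\psi_{t_j}(u_j)\to\psi_0(u)$, and every cluster point of a sequence $d_j\in\Pi_{t_j}(u_j)$ lies in $\Pi_0(u)$.
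\item If $d\in\Pi_0(u)$, then $\langle u,d\rangle=2\psi_0(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissibility gives $h_t(d)+\|d\|_M^2\ge\varepsilon\|d\|^2$ and $h_t(0)=0$ for all $t\ge0$. This implies (i). The distance from a given point to the epigraph of $h_t$ is semialgebraic in $t$, so it has a limit as $t\downarrow0$. Hence $h_t$ epi-converges to $h$. Together with the uniform coercivity, this gives (ii) by \cite[Theorem 7.33]{RW}. For (iii), replace $d$ by $sd$ in \eqref{psi} and differentiate at $s=1$ to get $\langle u,d\rangle=h(d)+\|d\|_M^2$.
\end{proof}

It is convenient to normalize the metric. Put
$$\chi_t(y):=\psi_t(M^{1/2}y),\qquad Q_t(y):=M^{1/2}\Pi_t(M^{1/2}y),\qquad\tilde\omega(e):=\omega(M^{-1/2}e).$$
Lemma~\ref{blow} holds for $\chi_t$ and $Q_t$ as well. For $y\ne0$ define
$$W(y):=1-\frac{2\chi_1(y)}{\|y\|^2},\qquad W_0(y):=1-\frac{2\chi_0(y)}{\|y\|^2}.$$
Both functions are continuous and bounded, $W_0$ is constant on rays, and $W(y)-W_0(y)\to0$ as $y\to0$. Maximizing first along rays in \eqref{psi} gives, for $e\in\Sp$,
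\begin{equation}\label{env}
1-W_0(e)=\max_{e'\in\Sp}\,(1-\tilde\omega(e'))\langle e,e'\rangle_+^2 .
\end{equation}
If $W_0(e)<1$, then $Q_0(e)$ consists of the vectors $(1-\tilde\omega(e'))\langle e,e'\rangle e'$ with $e'$ a maximizer in \eqref{env}. Formula \eqref{env} also shows that $W_0\le\tilde\omega$ and $\min W_0=\min\omega$.

We call $e\in\Sp$ an \emph{eigenvector} if $(1-W_0(e))e\in Q_0(e)$, and we call $W_0(e)$ its \emph{rate}. A rate less than $1$ equals $\tilde\omega(e)$. Let $\Sigma$ be the set of rates of all eigenvectors.

\begin{lemma}\label{eig}
\begin{enumerate}[{\rm (i)}]
\item The set $\Sigma$ is finite.
\item If $e$ is a local minimizer of $W_0$ on $\Sp$, then $Q_0(e)=\{(1-W_0(e))e\}$.
\item For $e\in\Sp$, the direction $M^{-1/2}e$ is stable if and only if $e$ is a strict local minimizer of $W_0$ on $\Sp$ with $0<W_0(e)<1$.
\item If $\bar x$ is noncritical, then $0\notin\Sigma$. In that case $\min W_0>0$ if $\bar x$ is a local minimizer, and $\min W_0<0$ otherwise.
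\end{enumerate}
\end{lemma}

\begin{proof}
(i) Split the set of eigenvectors into finitely many connected manifolds on which $\chi_0$ is smooth. By the subgradient inequality, the derivative of $\chi_0$ along a tangent vector $\dot e$ of such a manifold is $(1-W_0(e))\langle e,\dot e\rangle=0$. So $W_0$ is constant on each manifold.

(ii) Near $e$ we have $\chi_0\le\frac12(1-W_0(e))\|\cdot\|^2$, with equality at $e$. Hence the only possible subgradient of $\chi_0$ at $e$ is $(1-W_0(e))e$.

(iii) Suppose the direction is stable. By (c), $e$ is the unique maximizer in \eqref{env}, so $W_0(e)=\tilde\omega(e)\in(0,1)$. For $\hat e\in\Sp$ near $e$, any maximizer $e'$ associated with $\hat e$ is near $e$, by Lemma~\ref{blow}(ii). By (b),
$$1-W_0(\hat e)=(1-\tilde\omega(e'))\langle\hat e,e'\rangle^2\le1-\tilde\omega(e),$$
with equality only if $\hat e=e'=e$. Conversely, let $e$ be a strict local minimizer with value in $(0,1)$. Then (ii) gives (c) and $\tilde\omega(e)=W_0(e)$, hence (a). Condition (b) follows from $\tilde\omega\ge W_0$.

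(iv) An eigenvector of rate $0$ gives $d\ne0$ with $d\in\Pi_0(Md)$. This means $h(d')+\|d'-d\|_M^2\ge h(d)$ for all $d'$, which implies \eqref{crit}. So $0\notin\Sigma$. By (ii), $\min\omega=\min W_0\in\Sigma$ is nonzero, and the last assertion follows because $\omega$ has the sign of $h$.
\end{proof}

\begin{remark}\rm
For $C=\R^n$, noncriticality means that $H$ is nonsingular. In general it follows from the error bound $\|x-\bar x\|\le c\,{\rm dist}(0,\nabla f(x)+N_C(x))$ for $x\in C$ near $\bar x$. Indeed, \eqref{crit} gives $\Pi_0(Md)=\{d\}$ for large $A$. Any $d_t\in\Pi_t(Md)$ then tends to $d$ as $t\downarrow0$. At $x_t:=\bar x+td_t$, the set $\nabla f(x_t)+N_C(x_t)$ contains $tMd-G(x_t)+G(\bar x)=o(t)$, which violates the error bound.
\end{remark}

\section{Regularity for Almost Every Scaling Matrix}

The projection may be discontinuous arbitrarily close to $G(\bar x)$. Even where $\Pi_0$ is smooth, the derivatives of $\Pi_t$ need not converge to those of $\Pi_0$. In this section we show that, for almost every $A$, the eigenvectors that matter avoid such directions.

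\begin{definition}
A vector $u\ne0$ is \emph{smooth} for $M$ if there are an open neighborhood $U$ of $u$ and $t_0>0$ such that $\Pi_t$ is single-valued and $C^1$ on $U$ for $0\le t<t_0$, and $(t,u')\mapsto(\Pi_t(u'),\nabla\Pi_t(u'))$ is continuous on $[0,t_0)\times U$.

An admissible matrix $A$ is \emph{regular} if there are only finitely many eigenvectors with rate outside $\{0,1\}$ and, for each such eigenvector $e$, the vector $M^{1/2}e$ is smooth and $1-W_0(e)$ is a simple eigenvalue of $J_e:=\nabla Q_0(e)$.
\end{definition}

Near a smooth vector we have $\Pi_t=\nabla\psi_t$, so $\nabla\Pi_t$ is symmetric and positive semidefinite. Homogeneity gives $J_ee=(1-W_0(e))e$.

The next lemma is a weak form of Puiseux's theorem with parameters \cite{Paw}. We include a proof.

\begin{lemma}\label{smooth}
For each admissible $A$, the vectors that are not smooth form a semialgebraic cone of dimension less than $n$.
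\end{lemma}

\begin{proof}
The set is semialgebraic by its definition and is a cone by \eqref{scale}. In this proof, ``generic'' means outside a closed semialgebraic set of dimension less than $n$.

Let $Z\subseteq(0,1)\times\R^n$ be the set of points near which $(t,u)\mapsto\psi_t(u)$ is not $C^2$. Then $\dim Z\le n$, so ${\rm cl}\,Z$ meets $\{t=0\}$ in dimension less than $n$. Thus, for generic $u$, this function is $C^2$ on some set $(0,t_0)\times U$ with $U$ a ball around $u$.

Off $Z$, define the bounded map $B(t,u):=\nabla^2\psi_t(u)/(1+{\rm tr}\nabla^2\psi_t(u))$. Its graph has dimension $n+1$, so the closure of the graph meets $\{t=0\}$ in dimension at most $n$. Hence, for generic $u$, the set of cluster values of $B$ at $(0,u)$ is finite. This set is a decreasing intersection of compact connected sets, so it is a single point. Therefore $B$ extends continuously to $t=0$ near every generic $u$.

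If ${\rm tr}\,B(0,\cdot)=1$ on some closed ball of generic points, then the Laplacian of $\psi_t$ tends to infinity uniformly on that ball. This contradicts the divergence theorem, since $\|\nabla\psi_t(u)\|\le c\|u\|$. So ${\rm tr}\,B(0,u)<1$ for generic $u$, and near such $u$ the Hessians $\nabla^2\psi_t$ extend continuously to $t=0$. Since $\psi_t\to\psi_0$ locally uniformly, $\psi_0$ is $C^2$ there and the extension equals $\nabla^2\psi_0$. By Lemma~\ref{blow}, $u$ is smooth.
\end{proof}

\begin{theorem}[Generic Regularity]\label{generic}
Almost every admissible matrix is regular.
\end{theorem}

\begin{proof}
Let $\cM:=\{A-H\mid A\text{ admissible}\}$. This set is open and semialgebraic, and it contains every matrix larger than one of its elements. We write $\Pi_t^M$ to show the dependence on $M$. For $M_0\prec M$ in $\cM$,
\begin{equation}\label{res}
d\in\Pi_t^{M_0}(u)\quad\Longrightarrow\quad\Pi_t^M\big(u+(M-M_0)d\big)=\{d\},
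\end{equation}
because the two objectives in \eqref{psi} differ by $\frac12\|\cdot-d\|^2_{M-M_0}$ and a constant. Put
$$\cM(d,v):=\{M\in\cM\mid d\in\Pi_0^M(v+Md)\}.$$
By \eqref{res}, a matrix strictly larger than an element of $\cM(d,v)$ lies in ${\rm int}\,\cM(d,v)$. Also, $\Pi_0^M(v+Md)=\{d\}$ whenever $M\in{\rm int}\,\cM(d,v)$.

\emph{Step 1: the pairs $(d,v)$.} For $M_0\in\cM$ with rational entries, let $\Gamma(M_0)$ be the semialgebraic cone of pairs $(d,v)$ with $M_0\in{\rm int}\,\cM(d,v)$. The map $(d,v)\mapsto v+M_0d$ is injective on it, so $\dim\Gamma(M_0)\le n$. Let $\Gamma'(M_0)$ be the subcone on which $v+M_0d$ is not smooth for $M_0$. By Lemma~\ref{smooth}, $\dim\Gamma'(M_0)\le n-1$. The semialgebraic cone $\Gamma:=\{(d,v)\mid\cM(d,v)\ne\emptyset\}$ is the countable union of the cones $\Gamma(M_0)$, so $\dim\Gamma\le n$ by Baire's theorem.

\emph{Step 2: counting dimensions.} Let
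$$\mathcal I:=\{(d,v,M)\mid\|d\|=1,\ v\ne0,\ M\in\cM(d,v),\ Md\in\R v\}.$$
The pairs $(d,v)$ occurring here form a set of dimension at most $n-1$. For each pair, $\{M\mid Md\in\R v\}$ is a subspace of dimension $N-n+1$. Hence $\dim\mathcal I\le N$. In the same way, the part of $\mathcal I$ lying over any $\Gamma'(M_0)$ has dimension at most $N-1$.

If $M\in\cM(d,v)$ and $s>1$, then $sM\in{\rm int}\,\cM(d,v)$. So each ray of the subspace contains at most one non-interior point of $\cM(d,v)$. The part of $\mathcal I$ where $M\notin{\rm int}\,\cM(d,v)$ therefore also has dimension at most $N-1$.

Consequently, for almost every $M\in\cM$, only finitely many pairs satisfy $(d,v,M)\in\mathcal I$. Each of them has $M\in{\rm int}\,\cM(d,v)$ and lies in none of the cones $\Gamma'(M_0)$. Fix such an $M$.

Let $e$ be an eigenvector with rate $w\notin\{0,1\}$. Put
$$d:=(1-w)M^{-1/2}e,\qquad \mu:=\frac{w}{1-w}\ne0,\qquad v:=\mu Md.$$
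Then $v+Md=M^{1/2}e$, and $(d/\|d\|,v/\|d\|,M)\in\mathcal I$. So there are finitely many such eigenvectors.

\emph{Step 3: smoothness.} Choose a rational $M_0\prec M$ in ${\rm int}\,\cM(d,v)$. Then $u_0:=v+M_0d$ is smooth for $M_0$. Let $S_0:=\nabla\Pi_0^{M_0}(u_0)\succeq0$ and
$$\Theta_t(u):=u+(M-M_0)\Pi_t^{M_0}(u).$$
The matrix $D:=\nabla\Theta_0(u_0)=I+(M-M_0)S_0$ is invertible, because $(M-M_0)S_0$ has nonnegative eigenvalues. The inverse function theorem with a continuous parameter gives inverses $\Theta_t^{-1}$ on a common neighborhood of $\Theta_0(u_0)=M^{1/2}e$ for small $t\ge0$. They and their derivatives are jointly continuous. By \eqref{res}, $\Pi_t^M=\Pi_t^{M_0}\circ\Theta_t^{-1}$ on that neighborhood. Hence $M^{1/2}e$ is smooth for $M$, and $S:=\nabla\Pi_0^M(M^{1/2}e)=S_0D^{-1}$.

\emph{Step 4: simplicity.} For each rational $M_0\in\cM$, consider the $C^1$ map
$$\Xi(u,\mu,M):=u-(M_0+\mu M)\Pi_0^{M_0}(u).$$
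Here $\mu\ne0$, and $u$ ranges over the unit vectors that are smooth for $M_0$ and satisfy $\Pi_0^{M_0}(u)\ne0$. The derivative with respect to $M$ is surjective, so $\Xi^{-1}(0)$ is a $C^1$ manifold of dimension $N$. Apply Sard's theorem to its projection onto the variable $M$. It follows that, for almost every $M$ and all rational $M_0$, zero is a regular value of $\Xi(\cdot,\cdot,M)$. We may assume that our $M$ has this property.

The pair $(u_0/\|u_0\|,\mu)$ from Steps 2 and 3 is a zero of this map. So $I-(M_0+\mu M)S_0$ is injective on $\{u_0\}^\perp$, and its kernel has dimension at most one. Finally,
$$\big(I-(M_0+\mu M)S_0\big)D^{-1}=I-(1+\mu)MS.$$
The matrix $MS$ is similar to the symmetric matrix $J_e=M^{1/2}SM^{1/2}$, and $1/(1+\mu)=1-w$. Hence $1-w$ is a simple eigenvalue of $J_e$.
\end{proof}

\section{Necessary and Sufficient Conditions for Attraction}

We say that $x_k\to\bar x$ \emph{in direction $d$} if $x_k\to\bar x$, $x_k\ne\bar x$ for large $k$, and $(x_k-\bar x)/\|x_k-\bar x\|\to d/\|d\|$. Put
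$$y_k:=M^{-1/2}(z_k-G(\bar x)),\qquad p_k:=M^{1/2}(x_k-\bar x),\qquad\zeta_k:=-M^{-1/2}\xi_k,\qquad\tau_k:=\sum_{i<k}\gamma_i.$$
By \eqref{scale}, the method \eqref{alg} becomes
\begin{equation}\label{rec}
y_{k+1}=(1-\gamma_k)y_k+\gamma_k\big(F(p_k)+\zeta_k\big),\qquad p_k\in Q_1(y_k).
\end{equation}
Here $F(p):=M^{-1/2}(G(\bar x+M^{-1/2}p)-G(\bar x))$ is $C^1$ and Lipschitz, with $F(0)=0$ and $\nabla F(0)=I$. In all cases below, $\tau_k\to\infty$ and $\sum\gamma_k\zeta_k$ converges almost surely. Then \eqref{rec} and the bound $\|p_k\|\le c\|y_k\|$ show that $x_k\to\bar x$ if and only if $y_k\to0$.

For $y_k\ne0$ define the bounded quantities
$$e_k:=\frac{y_k}{\|y_k\|},\qquad W_k:=W(y_k),\qquad a_k:=\frac{p_k}{\|y_k\|}-(1-W_k)e_k .$$
Consider any sequence of states $(y_k,p_k)$ with $y_k\to0$, $e_k\to e$ and $a_k\to a$. Lemma~\ref{blow} gives
\begin{equation}\label{lim}
W_k\to W_0(e),\qquad(1-W_0(e))e+a\in Q_0(e),\qquad\langle a,e\rangle=0.
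\end{equation}
If $a=0$, then $e$ is an eigenvector. Hence, for each compact interval $I$ disjoint from $\Sigma$, there is $c_I>0$ such that
\begin{equation}\label{gap}
\|a_k\|^2\ge c_I\quad\text{whenever }W_k\in I\text{ and }\|y_k\|\text{ is small enough.}
\end{equation}

\subsection{Limiting Directions}

\begin{lemma}\label{dir}
Let $0\ne y_k\to0$. Suppose that, for some $c_1,c_2>0$ and all large $k$,
\begin{equation}\label{desc}
W_{k+1}\le W_k-\gamma_k(c_1\|a_k\|^2-\epsilon_k)+m_k,\qquad
\|e_{k+1}-e_k-m_k'\|\le\gamma_k(c_2\|a_k\|+\epsilon_k),
\end{equation}
where $\epsilon_k\to0$ and the series $\sum m_k$ and $\sum m_k'$ converge. Then $W_k$ converges to some $w\in\Sigma$, $\gamma_k\|a_k\|^2\to0$, and every cluster point of $e_k$ is an eigenvector of rate $w$. If there are finitely many such eigenvectors, then $e_k$ converges.
\end{lemma}

\begin{proof}
Suppose that $\liminf W_k<\limsup W_k$. Choose a nondegenerate interval $I=[w_1,w_2]$ strictly between these numbers and disjoint from $\Sigma$. There are arbitrarily large $l<j$ with $W_l<w_1$, $W_j>w_2$ and $W_i\in I$ for $l<i<j$. By \eqref{gap} and \eqref{desc},
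$$W_j-W_l\le|\epsilon_l|+\sum_{i=l}^{j-1}m_i .$$
The right side tends to zero, a contradiction. So $W_k$ has a limit $w$.

Let $l(k)$ be the first index with $\tau_{l(k)}-\tau_k\ge1$. Summing the first inequality in \eqref{desc} gives $\sum_{k\le i<l(k)}\gamma_i\|a_i\|^2\to0$. Thus $\min_{k\le i<l(k)}\|a_i\|\to0$. The second inequality and the Cauchy--Schwarz inequality give $\max_{k\le i\le l(k)}\|e_i-e_k\|\to0$. By \eqref{lim}, every cluster point of $e_k$ is an eigenvector of rate $w$. The cluster set is connected because $e_{k+1}-e_k\to0$, and this proves the last assertion.
\end{proof}

\begin{lemma}\label{null}
Let $A$ be regular. Let $e$ be an eigenvector of rate $w\in(0,1)$ such that $M^{-1/2}e$ is not stable. Then there are $w'\in(0,w)$, $t_0>0$ and an open ball $U$ around $e$ such that $Q_1$ is single-valued on $V:=\bigcup_{0<t<t_0}tU$ and the following holds. For every $k$ and every fixed sequence $(\zeta_j)_{j\ge k}$, the set of points $y_k$ whose orbit under \eqref{rec} stays in $V$ and satisfies
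\begin{equation}\label{decay}
\|y_j\|=O\Big(\prod_{i=k}^{j-1}(1-\gamma_iw')\Big)\qquad(j\to\infty)
\end{equation}
is a Borel null set.
\end{lemma}

\begin{proof}
The Hessian of $W_0|_\Sp$ at $e$ is the restriction of $2((1-w)I-J_e)$ to $\{e\}^\perp$. If the simple eigenvalue $1-w$ were the largest eigenvalue of $J_e$, this Hessian would be positive definite. The direction would then be stable by Lemma~\ref{eig}(iii). So the two largest distinct eigenvalues of $J_e$ satisfy $\rho_1>\rho_2\ge1-w$.

Take $0<\varepsilon<\min\{w,(\rho_1-\rho_2)/4\}$ and $w':=w-\varepsilon$. Since $\nabla Q_1(ty)=\nabla Q_t(y)$, we can choose $U$ and $t_0$ so that $\|\nabla(F\circ Q_1)-J_e\|\le\varepsilon$ on the convex set $V$. The difference $\Delta_j$ of two orbits in $V$ then satisfies
$$\Delta_{j+1}=\big((1-\gamma_j)I+\gamma_jJ_j\big)\Delta_j,\qquad\|J_j-J_e\|\le\varepsilon .$$
Write $\Delta_j=\Delta_j^++\Delta_j^-$, where $\Delta_j^+$ is the orthogonal projection onto the top eigenspace of $J_e$. If $\|\Delta_j^-\|\le\|\Delta_j^+\|$, then, since $J_e\succeq0$,
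$$\|\Delta_{j+1}^+\|\ge\big(1-\gamma_j+\gamma_j(\rho_1-2\varepsilon)\big)\|\Delta_j^+\|,\qquad
\|\Delta_{j+1}^-\|\le\big(1-\gamma_j+\gamma_j(\rho_2+2\varepsilon)\big)\|\Delta_j^+\|.$$
So the inequality $\|\Delta_j^-\|\le\|\Delta_j^+\|$ persists, and $\|\Delta_{j+1}^+\|\ge(1-\gamma_jw'+\gamma_j\varepsilon)\|\Delta_j^+\|$. If $\Delta_k=\Delta_k^+\ne0$, the two orbits cannot both satisfy \eqref{decay}, because $\sum\gamma_j=\infty$.

Thus every line parallel to a top eigenvector meets the set at most once. The set is Borel because $F\circ Q_1$ is continuous on $V$, so it is null by Fubini's theorem.
\end{proof}

Both sufficiency proofs use the following construction. Let $M^{-1/2}e$ be stable, with $e\in\Sp$, and put $w:=W_0(e)$. Fix $\beta>0$ such that $W_0(e')>w$ for all $e'\in\Sp$ with $0<\|e'-e\|\le\beta$. Given $\beta'\in(0,\beta)$, choose $w<w_1<w_2<1$ such that
$$(w,w_2]\cap\Sigma=\emptyset,\qquad w_2<W_0(e')\quad\text{for all }e'\in\Sp\text{ with }\beta'\le\|e'-e\|\le\beta.$$
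The number $w_2$ may be taken as close to $w$ as we wish. For all small $r>0$, the conditions $0<\|y_k\|\le r$ and $\|e_k-e\|\le\beta$ imply
\begin{equation}\label{cap}
W_k\ge 3w/4,\qquad\text{and}\qquad\|e_k-e\|<\beta'\ \text{ if }W_k\le w_2 .
\end{equation}
Moreover, $e$ is the only eigenvector within distance $\beta$ of $e$ whose rate is at most $w_2$.

\subsection{The Deterministic Method}

\begin{theorem}[Attraction without Noise]\label{det}
Let $A$ be admissible, $\xi_k=0$ and $\gamma_k=\gamma\in(0,1]$.
\begin{enumerate}[{\rm (i)}]
\item For each stable direction $d$, there is a nonempty open set of starting points $z_0$ from which every run of \eqref{alg} satisfies
\begin{equation}\label{rate}
x_k\to\bar x\text{ in direction }d,\qquad\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\to1-\gamma\omega(d).
\end{equation}
\item Let $A$ be regular and $\gamma<1$. For almost every $z_0$, each run with
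$$1-\gamma<\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}<1$$
satisfies \eqref{rate} for some stable direction $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first verify \eqref{desc}. In the situation of \eqref{lim}, put $\rho:=1-W_0(e)\ge0$ and $\kappa:=1-\gamma+\gamma\rho$. Then $y_{k+1}/\|y_k\|\to\kappa e+\gamma a$. Suppose $\kappa>0$. The subgradient inequality gives $2\chi_0(e+\gamma a/\kappa)\ge\rho+2\gamma\|a\|^2/\kappa$. Since $\gamma\rho\le\kappa$, it follows that
$$1-W_0(\kappa e+\gamma a)\ge\frac{\rho+2\gamma\|a\|^2/\kappa}{1+\gamma^2\|a\|^2/\kappa^2}\ge\rho+\frac{\gamma\kappa\|a\|^2}{\kappa^2+\gamma^2\|a\|^2}.$$
The unit vector along $\kappa e+\gamma a$ is within $\gamma\|a\|/\kappa$ of $e$. By compactness, \eqref{desc} holds with $m_k=0$, $m_k'=0$ and $\epsilon_k\to0$ uniformly as $y_k\to0$, provided $\kappa$ is bounded away from zero. This is so if $\gamma<1$, and also on any region $\{W\le w_2\}$ with $w_2<1$.

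When Lemma~\ref{dir} applies, it gives $a_k\to0$. Hence
\begin{equation}\label{asym}
p_k=(1-w)y_k+o(\|y_k\|),\qquad y_{k+1}=(1-\gamma w)y_k+o(\|y_k\|).
\end{equation}

(i) Let $e:=M^{1/2}d/\|d\|_M$ and $w:=\omega(d)$. By Lemma~\ref{eig}, $Q_0(e)=\{(1-w)e\}$. So we can choose $\beta'$ and $r$ such that $0<\|y_k\|\le r$ and $\|e_k-e\|<\beta'$ imply
$$0<\|y_{k+1}\|\le(1-\gamma w/2)\|y_k\|,\qquad\|e_{k+1}-e\|\le\beta.$$
Choose $w_1,w_2$ as for \eqref{cap} and decrease $r$ if necessary. By \eqref{desc} and \eqref{gap}, we have $W_{k+1}\le W_k$ if $W_k\in[w_1,w_2]$, and $W_{k+1}<w_2$ if $W_k<w_1$. By \eqref{cap}, the nonempty open set
$$\{y\mid0<\|y\|<r,\ \big\|y/\|y\|-e\big\|<\beta',\ W(y)<w_2\}$$
is therefore invariant, and orbits in it tend to zero. Lemma~\ref{dir} gives $e_k\to e$, and \eqref{asym} gives \eqref{rate}.

(ii) Such a run has $y_k\to0$. It has $y_k\ne0$ for all $k$, since otherwise $x_j=\bar x$ for all large $j$. If the limit $w$ in Lemma~\ref{dir} were $1$, then \eqref{asym} would give $\limsup\|x_k-\bar x\|^{1/k}\le1-\gamma$. So $w<1$ and $\|x_k-\bar x\|^{1/k}\to1-\gamma w$, which forces $w>0$. By regularity, $e_k$ converges to an eigenvector $e$. If $M^{-1/2}e$ is stable, we obtain \eqref{rate}. Otherwise some $y_k$ lies in one of the finitely many null sets given by Lemma~\ref{null}.

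It remains to show that the preimage of a null set under one step is null. Take two steps $z\mapsto z^+$ of \eqref{alg}, and let $\Delta$ denote differences between them. The map $P_A$ is monotone and $G$ is strongly monotone, so
$$\langle\Delta z^+,\Delta x\rangle=(1-\gamma)\langle\Delta z,\Delta x\rangle+\gamma\langle\Delta G,\Delta x\rangle\ge c\|\Delta x\|^2.$$
Hence $\|\Delta x\|\le c\|\Delta z^+\|$. Since $G$ is Lipschitz and $\gamma<1$, also $\|\Delta z\|\le c\|\Delta z^+\|$. So $z$ is a Lipschitz function of $z^+$, whichever projections are selected, and Lipschitz maps preserve null sets.
\end{proof}

The lower bound on the rate in (ii) excludes runs such as those with $x_k=\bar x$ for all $k$. Such runs can start from an open set, for example when $\bar x$ is a vertex of a polyhedron.

\subsection{The Stochastic Method}

\begin{assump}\label{noise}
The steps are $\gamma_k=\theta k^{-\alpha}$, where either $1/2<\alpha<1$ and $\theta>0$, or $\alpha=1$ and $\theta>1/2$. The method starts from a given point $z_{k_0}$ at an index with $\gamma_{k_0}\le1$. The $\xi_k$ are independent, uniformly bounded and centered. They have densities, and their covariance matrices are uniformly positive definite. Each $x_k$ is measurable with respect to the $\sigma$-field $\cF_k$ generated by $(\xi_i)_{i<k}$.
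\end{assump}

This assumption is in force throughout the subsection. We call $\bar x$ \emph{attracting} if $\mathbb P(x_k\to\bar x)>0$ for some $k_0$, some $z_{k_0}$ and some selection of the projections. Put
$$\nu:=\begin{cases}1/(2\theta),&\alpha=1,\\0,&\alpha<1,\end{cases}\qquad s_k:=\frac{\|y_k\|}{\sqrt{\gamma_k}},\qquad\eta_k:=\frac{\sqrt{\gamma_k}\,\zeta_k}{s_k}\quad\text{if }s_k\ge1.$$
When $s_k<1$, we set $\eta_k$ and all terms containing it equal to zero. Since $\frac12\log(\gamma_k/\gamma_{k+1})=\gamma_k(\nu+o(1))$, the noise level $\sqrt{\gamma_k}$ decays at rate $\nu$. The number $s_k$ measures the distance to the fixed point in units of this level.

Below, $\epsilon_k$ denotes scalars or vectors that tend to zero uniformly as $(\|y_k\|,1/s_k,1/k)\to0$. Let $s_k\ge1$ and let $k$ be large. By \eqref{rec}, the relative increment is
$$b_k:=\frac{y_{k+1}-y_k}{\|y_k\|}=\gamma_k(a_k-W_ke_k+\epsilon_k)+\eta_k.$$
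It satisfies $\|b_k\|^2=\gamma_k\epsilon_k$, and $\langle a_k,e_k\rangle=\epsilon_k$ by \eqref{lim}. Since $p_k\in\partial\chi_1(y_k)$,
$$1-W_{k+1}\ge\frac{1-W_k+2\langle p_k/\|y_k\|,b_k\rangle}{\|e_k+b_k\|^2}=1-W_k+2\langle a_k,b_k\rangle+O(\|b_k\|^2).$$
Expanding also $\log\|e_k+b_k\|$ and $(e_k+b_k)/\|e_k+b_k\|$, we obtain
\begin{align}
W_{k+1}&\le W_k-\gamma_k(2\|a_k\|^2+\epsilon_k)-2\langle a_k,\eta_k\rangle,\label{sW}\\
e_{k+1}&=e_k+\gamma_k(a_k+\epsilon_k)+\eta_k-\langle e_k,\eta_k\rangle e_k,\label{se}\\
\log\|y_{k+1}\|&=\log\|y_k\|-\gamma_k(W_k+\epsilon_k)+\langle e_k,\eta_k\rangle,\label{sy}\\
\log s_{k+1}&=\log s_k+\gamma_k(\nu-W_k+\epsilon_k)+\langle e_k,\eta_k\rangle.\label{ss}
\end{align}
The terms containing $\eta_k$ are martingale differences with conditional variance at most $c\gamma_k\min\{1,s_k^{-2}\}$. Their series therefore converge almost surely on the event
\begin{equation}\label{far}
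y_k\to0\quad\text{and}\quad\liminf_{k\to\infty}s_k\exp(-\delta\tau_k)>0\ \text{ for some }\delta>0.
\end{equation}
So Lemma~\ref{dir} applies almost surely on this event, and \eqref{sy} gives
\begin{equation}\label{logy}
\tau_k^{-1}\log\|y_k\|\to-w,\qquad w:=\lim W_k .
\end{equation}

\begin{lemma}\label{conf}
Let $w_1<w_2<\nu$ with $I:=[w_1,w_2]$ disjoint from $\Sigma$. Let $\delta:=(\nu-w_2)/2$ and $\varepsilon>0$. The following holds for all sufficiently small $r$ and all sufficiently large $B$ and $k$. Let $\ell\le\infty$ be the first index $j\ge k$ with $\|y_j\|>r$. On the event $\{\|y_k\|\le r,\ s_k\ge B,\ W_k\le w_1\}$, with conditional probability at least $1-cs_k^{-2}\ge1/2$ given $\cF_k$, all finite $j\in[k,\ell]$ satisfy
\begin{gather}
W_j\le w_2,\qquad s_j\ge\tfrac12s_k\exp(\delta(\tau_j-\tau_k)),\label{c1}\\
\Big|\log\frac{\|y_j\|}{\|y_k\|}+\sum_{i=k}^{j-1}\gamma_iW_i\Big|\le\varepsilon(\tau_j-\tau_k)+\log2.\label{c2}
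\end{gather}
\end{lemma}

\begin{proof}
Put $\iota:=\min\{\log2,(w_2-w_1)/4\}$. Let $\ell'$ be the first index $j\ge k$ at which $\|y_j\|>r$ or \eqref{c1} fails. By the choice of $r$, $B$ and $k$, we have $|\epsilon_i|\le\min\{\delta,\varepsilon,\iota,c_I\}$ for $k\le i<\ell'$.

Sum the martingale terms of \eqref{sW} and of \eqref{sy} from $k$, and stop at $\ell'$. The two martingales have variance at most
$$cs_k^{-2}\sum_{i\ge k}\gamma_i\exp(-2\delta(\tau_i-\tau_k))\le cs_k^{-2}.$$
By Doob's inequality, both stay in $[-\iota,\iota]$ with conditional probability at least $1-cs_k^{-2}$.

Work on this event and let $j\le\ell'$. Summing \eqref{sy} and \eqref{ss} gives \eqref{c2} and the second inequality of \eqref{c1}. If $W_j>w_1$, let $l<j$ be the last index with $W_l\le w_1$. Then $W_i\in I$ for $l<i<j$, so \eqref{gap} and \eqref{sW} give $W_j\le w_1+3\iota<w_2$. Thus \eqref{c1} cannot fail at $\ell'$, and $\ell'=\ell$.
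\end{proof}

The next lemma says that a run can converge to a saddle point only by staying far above the noise level.

\begin{lemma}\label{level}
If $\min W_0<0$, then $s_k\to\infty$ almost surely on $\{y_k\to0\}$.
\end{lemma}

\begin{proof}
Let $e^*\in\Sp$ minimize $W_0$. Choose $W_0(e^*)<w_1<w_2<0$ with $[w_1,w_2]\cap\Sigma=\emptyset$. Take $r$ and $B$ from Lemma~\ref{conf} with $\varepsilon=|w_2|/2$. On the event described there, \eqref{c2} forces $\ell<\infty$.

Fix $B_0>0$. We claim that there is $\pi>0$ such that, for large $k$,
\begin{equation}\label{exit}
\mathbb P\Big(\sup_{j\ge k}\|y_j\|>r\ \Big|\ \cF_k\Big)\ge\pi\quad\text{on }\{s_k\le B_0\}.
\end{equation}
Let $T>0$ be small and $R$ large, both to be fixed. Let $l$ be the first index with $\tau_l-\tau_k\ge T$. For large $k$ we have $\tau_l-\tau_k\le2T$. Then $l/k$ is bounded, and hence so is $(l-k)\gamma_k$. Consider the event
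$$E:=\Big\{\max_{k\le j\le l}\Big\|\gamma_k^{-1/2}\sum_{i=k}^{j-1}\gamma_i\zeta_i-\frac{\tau_j-\tau_k}{\tau_l-\tau_k}Re^*\Big\|\le1\Big\},$$
which is independent of $\cF_k$. Since $\|F(p_i)-y_i\|\le c\|y_i\|$, Gronwall's inequality gives, on $E\cap\{s_k\le B_0\}$,
$$\|\gamma_k^{-1/2}y_l-Re^*\|\le B_0+1+2cT\exp(2cT)(B_0+R+1).$$
Choosing first $T$ small and then $R$ large makes the right side an arbitrarily small fraction of $R$. For large $k$ we then have $s_l\ge B$, $\|y_l\|\le r$ and $W_l\le w_1$. By Lemma~\ref{conf}, it remains to bound $\mathbb P(E)$ from below.

Let $m:=\sqrt{\gamma_k}Re^*/(\tau_l-\tau_k)$, and let $\Lambda_i$ be the covariance of $\zeta_i$. For large $k$,
$$Z:=\prod_{i=k}^{l-1}\big(1+\langle\Lambda_i^{-1}m,\zeta_i\rangle\big)$$
is a positive probability density. Under the measure $Z\,d\mathbb P$, the $\zeta_i$ with $k\le i<l$ are independent with mean $m$. By Kolmogorov's inequality, $\mathbb E[Z1_E]\ge1-cT$. The constant does not depend on $R$, so we may assume that $1-cT\ge1/2$. Moreover,
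$$\mathbb E Z^2=\prod_{i=k}^{l-1}\big(1+\langle\Lambda_i^{-1}m,m\rangle\big)\le\exp\big(c(l-k)\gamma_kR^2/T^2\big)$$
is bounded in $k$. The Cauchy--Schwarz inequality gives $\mathbb P(E)\ge1/(4\mathbb EZ^2)$, and \eqref{exit} follows.

Let $E_i:=\{\sup_{j\ge i}\|y_j\|\le r\}$. By L\'evy's zero-one law, $\mathbb P(E_i\mid\cF_k)\to1$ almost surely on $E_i$. So \eqref{exit} shows that $s_k>B_0$ eventually, almost surely on $E_i$. The events $E_i$ cover $\{y_k\to0\}$, and $B_0$ is arbitrary.
\end{proof}

\begin{theorem}[Attraction with Noise]\label{sto}
Let $A$ be admissible and let Assumption~\ref{noise} hold.
\begin{enumerate}[{\rm (i)}]
\item Let $d$ be a stable direction with $\omega(d)<\nu$. Then there is a nonempty open set of starting points for each of which the probability that $x_k\to\bar x$ in direction $d$ tends to one as $k_0\to\infty$.
\item Let $\bar x$ be noncritical and not a local minimizer, and let $\nu\notin\Sigma$. If $\Sigma\cap(0,\nu)=\emptyset$, then $\bar x$ is not attracting. If $A$ is regular, then almost surely on $\{x_k\to\bar x\}$ the convergence takes place in a stable direction $d$ with $\omega(d)<\nu$, and $\|x_k-\bar x\|=k^{-\theta\omega(d)+o(1)}$.
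\item Let $\bar x$ be noncritical, $A$ regular and $\nu\notin\Sigma$. Then $\bar x$ is attracting if and only if it is a local minimizer or has a stable direction $d$ with $\omega(d)<\nu$.
\end{enumerate}
\end{theorem}

For $\alpha=1$, the condition $\nu\notin\Sigma$ excludes finitely many values of $\theta$. For $\alpha<1$ it follows from noncriticality, and the first conclusion of (ii) applies to every admissible $A$.

\begin{proof}
(i) Let $e:=M^{1/2}d/\|d\|_M$ and $w:=\omega(d)$. Use \eqref{cap} with $\beta'=\beta/2$ and $w_2<\nu$, and Lemma~\ref{conf} with $\varepsilon=w/4$. Start from a point with
$$0<\|y_{k_0}\|<r/2,\qquad\|e_{k_0}-e\|<\beta/2,\qquad W_{k_0}<w_1.$$
These conditions define a nonempty open set. For a fixed starting point, $s_{k_0}\to\infty$ as $k_0\to\infty$. So the event of Lemma~\ref{conf} has probability tending to one.

On this event, \eqref{se} gives $\|e_{j+1}-e_j\|<\beta/2$ for $j<\ell$ when $k_0$ is large. By induction, \eqref{cap} and \eqref{c1} give $\|e_j-e\|<\beta/2$ and $W_j\ge3w/4$ for all $j<\ell$. Then \eqref{c2} yields
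$$\|y_j\|\le2\|y_{k_0}\|\exp\big(-w(\tau_j-\tau_{k_0})/2\big)<r\qquad(j\le\ell).$$
Hence $\ell=\infty$ and \eqref{far} holds. Lemma~\ref{dir} gives $e_j\to e$. Since $Q_0(e)=\{(1-w)e\}$, we get $p_j/\|y_j\|\to(1-w)e$. This is convergence in direction $d$.

(ii) By Lemmas~\ref{eig}(iv) and \ref{level}, we may work on the event $\{y_k\to0,\ s_k\to\infty\}$, where $\epsilon_k\to0$. Choose $\delta>0$ with $[\nu-3\delta,\nu+3\delta]\cap\Sigma=\emptyset$.

The martingale differences in \eqref{sW} and \eqref{ss} have variance at most $c\gamma_k$. By the strong law for martingales, their partial sums are $o(\tau_k)$. Since $W$ is bounded, \eqref{sW} gives $\sum_{i<k}\gamma_i\|a_i\|^2=o(\tau_k)$. By \eqref{gap},
$$\sum_{i<k:\ |W_i-\nu|\le3\delta}\gamma_i=o(\tau_k).$$
If $W_k>\nu-3\delta$ for all large $k$, then \eqref{ss} gives $\log s_k\le-3\delta\tau_k+o(\tau_k)$, which contradicts $s_k\to\infty$. So $W_k\le\nu-3\delta$ infinitely often.

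Apply Lemma~\ref{conf} with $w_1=\nu-3\delta$ and $w_2=\nu-2\delta$. For each $i$, the event
$$D_i:=\Big\{\sup_{j\ge i}\|y_j\|>r\Big\}\cup\Big\{\limsup_jW_j\le w_2,\ \ \liminf_js_j\exp(-\delta\tau_j)>0\Big\}$$
satisfies $\mathbb P(D_i\mid\cF_k)\ge1/2$ for infinitely many $k$. By L\'evy's law, every $D_i$ occurs almost surely on our event. Since $y_k\to0$, we conclude that \eqref{far} holds and $\limsup W_k<\nu$.

Lemma~\ref{dir} now gives $W_k\to w\in\Sigma$ with $w<\nu$. We have $w\ge0$ by \eqref{logy}, and $w\ne0$ by noncriticality. This is impossible if $\Sigma\cap(0,\nu)=\emptyset$, which proves the first conclusion.

Let $A$ be regular. As $0<w<\nu<1$, the sequence $e_k$ converges to one of finitely many eigenvectors $e$. Suppose that $M^{-1/2}e$ is not stable. By \eqref{logy}, for some $k>k_0$ the point $y_k$ lies in the null set that Lemma~\ref{null} associates with $(\zeta_j)_{j\ge k}$. Membership in this set is a Borel condition on $(y_k,(\zeta_j)_{j\ge k})$. The vector $y_k$ has a density, because $\zeta_{k-1}$ has one and is independent of $\cF_{k-1}$. It is also independent of $(\zeta_j)_{j\ge k}$. By Fubini's theorem, this case has probability zero.

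So $d:=M^{-1/2}e$ is stable, $\omega(d)=w$, and $p_k/\|y_k\|\to(1-w)e$. Since $\nu>w>0$, we have $\alpha=1$ and $\tau_k\sim\theta\log k$. The rate follows from \eqref{logy}.

(iii) By (i) and (ii), it remains to show that a noncritical local minimizer is attracting. In this case $w:=\min W_0>0$. By \eqref{lim}, there is $r>0$ such that
$$\mathbb E\big[\|y_{k+1}\|^2\mid\cF_k\big]\le(1-\gamma_kw)\|y_k\|^2+c\gamma_k^2\qquad\text{when }\|y_k\|\le r.$$
Start from $y_{k_0}=0$. The process $\|y_k\|^2+c\sum_{j\ge k}\gamma_j^2$, stopped when $\|y_k\|>r$, is a nonnegative supermartingale. The probability of stopping is at most $cr^{-2}\sum_{j\ge k_0}\gamma_j^2$, which is less than one for large $k_0$. Almost surely on the complement, $\|y_k\|$ converges and $\sum\gamma_k\|y_k\|^2<\infty$. Hence $y_k\to0$ there.
\end{proof}

\subsection{Consequences and Examples}

We first give a global version of Theorem~\ref{sto}.

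\begin{corollary}
Let $C$ be compact, and suppose that every proximally stationary point is noncritical. For almost every $A\succ LI$, the following holds under Assumption~\ref{noise}, except for finitely many $\theta$ when $\alpha=1$. Almost surely $x_k$ converges, and its limit is either a strict local minimizer or is approached in a stable direction $d$ with $\omega(d)<\nu$.
\end{corollary}

\begin{proof}
For each $A$ the fixed points form a compact set. Suppose that distinct fixed points $x_j$ converge to $\bar x$. They are also fixed for $A+I$, which is admissible at $\bar x$. For that matrix, \eqref{scale} and Lemma~\ref{blow}(ii) show that a cluster point $d$ of $(x_j-\bar x)/\|x_j-\bar x\|$ satisfies $d\in\Pi_0(Md)$. This contradicts noncriticality. So each $A$ has finitely many fixed points, and there are countably many proximally stationary points. By Theorem~\ref{generic}, almost every $A\succ LI$ is admissible and regular at each of its fixed points.

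Fix such an $A$. Let $\varphi$ be the convex conjugate of $\frac12\langle A\cdot,\cdot\rangle-f$. Then $\nabla\varphi=G^{-1}$ is Lipschitz and strongly monotone. Put
$$\Phi(z):=\varphi(z)-\max_{x\in C}\{\langle z,x\rangle-\tfrac12\langle Ax,x\rangle\}.$$
The $z_k$ are uniformly bounded by \eqref{alg}, and
$$\Phi(z_{k+1})\le\Phi(z_k)+\langle G^{-1}(z_k)-x_k,z_{k+1}-z_k\rangle+c\gamma_k^2.$$
Taking expectations gives $\sum\gamma_k\|z_k-G(x_k)\|^2<\infty$ almost surely. The series $\sum\gamma_k\xi_k$ converges as well. The window argument in the proof of Lemma~\ref{dir} shows that $z_k\to G(\bar x)$ for one of the fixed points $\bar x$. Then $x_k\to\bar x$, and we apply Theorem~\ref{sto}(ii). A noncritical local minimizer is strict by Lemma~\ref{eig}(iv).
\end{proof}

A stable direction is a direction of local optimality, so the necessary conditions of \cite{OYZ} apply to it. Their sufficient conditions, in turn, produce stable directions. Recall that the second-order tangent set $T_C^2(\bar x;d)$ consists of the limits of vectors $u_j$ with $\bar x+t_jd+\frac12t_j^2u_j\in C$ and $t_j\downarrow0$. The asymptotic second-order tangent cone $T_C''(\bar x;d)$ consists of the limits of vectors $u_j$ with $\bar x+t_jd+\frac12t_jr_ju_j\in C$, where $t_j,r_j\downarrow0$ and $t_j/r_j\to0$.

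\begin{corollary}\label{oyz}
Let $\bar x$ be proximally stationary, and let $d\in\Sp$ satisfy $\nabla f(\bar x)d=0$ and $T_C^2(\bar x;d)\ne\emptyset$. Suppose that
\begin{enumerate}[{\rm (i)}]
\item $\nabla f(\bar x)u>0$ for all nonzero $u\in T_C''(\bar x;d)\cap\{d\}^\perp$;
\item $\inf\{\nabla f(\bar x)u+\langle Hd,d\rangle\mid u\in T_C^2(\bar x;d)\cap\{d\}^\perp\}>0$.
\end{enumerate}
Then, for every $A_0\succ0$ and all large $s$, the matrix $A=sA_0$ is admissible and $d$ is stable. Moreover, $\omega(d)\to0$ as $s\to\infty$.
\end{corollary}

\begin{proof}
By \cite[Theorem 4.14]{OYZ}, applied to the constraint $x\in C$, conditions (i) and (ii) imply second-order growth in direction $d$. So $h(d)>0$. Also $h(d)\le\nabla f(\bar x)u+\langle Hd,d\rangle<\infty$ for any $u\in T_C^2(\bar x;d)$.

We claim that $h=+\infty$ at all other unit vectors near $d$. Otherwise there are unit vectors $d_j\to d$ with $d_j\ne d$, $d_j\in T_C(\bar x)$ and $\nabla f(\bar x)d_j\le0$. Put $r_j:=2\|d_j-d\|$. Along a subsequence, $2(d_j-d)/r_j$ tends to a unit vector $u\perp d$ with $\nabla f(\bar x)u\le0$. Choose $t_j=o(r_j)$ and $d_j'=d_j+o(r_j)$ with $\bar x+t_jd_j'\in C$. Then $u\in T_C''(\bar x;d)$, which contradicts (i).

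Thus (a) and (b) of Definition~\ref{stable} hold for every admissible $A$. As $s\to\infty$ we have $M/s\to A_0$, $\omega(d)\to0$ and $\min\omega\ge-O(1/s)$. By the claim, the fraction in (c) is bounded away from one, uniformly over large $s$ and over $d'\notin\R_+d$ with $h(d')<\infty$. When $h(d')=\infty$, the left side of (c) is zero. Hence (c) holds for large $s$.
\end{proof}

Stability depends on the scaling. The next result describes, without reference to $A$, the points at which a stable direction can occur.

\begin{corollary}\label{free}
For a proximally stationary point $\bar x$, the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item some admissible matrix has a stable direction;
\item the admissible matrices with a stable direction form a set of positive measure;
\item there are $d\ne0$, $v\in\R^n$ and $\kappa>0$ such that $h(d)$ is finite and
$$h(d')\ge h(d)+2\langle v,d'-d\rangle+\kappa\|d'-d\|^2\quad\text{for all }d'\text{ near }d.$$
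\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (ii) implies (i). If $d$ is stable, then $h(d')\ge\mu\|d'\|_M^2$ near $d$, where $\mu:=h(d)/\|d\|_M^2>0$. This gives (iii) with $v=\mu Md$.

Assume (iii). Taking $d'$ on the ray of $d$ gives $\langle v,d\rangle=h(d)>0$. So
$$M_1:=\frac{vv^T}{h(d)}+\frac\kappa2\Big(I-\frac{dd^T}{\|d\|^2}\Big)$$
is positive definite, and $\|d\|_{M_1}^2=h(d)$. For $d'\ne d$ near $d$ with $\langle v,d'-d\rangle=0$, we have
$$\|d'\|_{M_1}^2\le h(d)+\tfrac\kappa2\|d'-d\|^2<h(d').$$
Hence (a) and (b) of Definition~\ref{stable} hold for $M=sM_1$ with $s$ large, on a conic neighborhood of $d$ that does not depend on $s$. Condition (c) follows from (b) inside this neighborhood. Outside it, (c) follows for large $s$ as in the proof of Corollary~\ref{oyz}.

The function $\psi_0$ is finite and jointly convex in $(M,u)$, so $W_0$ depends continuously on $M$. By Lemma~\ref{eig}(iii), for all matrices near $sM_1$ the function $W_0$ has a local minimizer with value in $(0,1)$. For a regular matrix there are finitely many such minimizers, so each is strict. Theorem~\ref{generic} now gives (ii).
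\end{proof}

\begin{remark}\rm
If $h$ is a quadratic form on a subspace, is $+\infty$ elsewhere and takes a negative value, then (iii) fails. This is the situation at a strict saddle point on a smooth manifold. If $C$ is a convex polyhedron, then $h(d)=\langle Hd,d\rangle$ on the critical cone $T_C(\bar x)\cap\{\nabla f(\bar x)\}^\perp$, and $h=+\infty$ elsewhere. Here (iii) holds exactly when $H$ is positive definite on the span of some nonzero face of that cone. For necessity, vary $d'$ in the smallest face containing $d$. For sufficiency, take $d\ne0$ in the relative interior of the face and $v-Hd$ in the relative interior of its normal cone.
\end{remark}

\begin{example}\rm
Consider the complementarity set $C=\{x\in\R^2_+\mid x_1x_2=0\}$, with $f(x)=\frac12(x_1^2-x_2^2)$, $\bar x=0$ and $A=aI$, $a>1$. Then $\omega(1,0)=1/a$, $\omega(0,1)=-1/a$, and $\omega=1$ in all other directions. The origin is a noncritical saddle point, $(1,0)$ is stable, and $\Sigma\subseteq\{-1/a,1/a,1\}$. Without noise, the origin attracts an open set. With noise and steps $\theta/k$, it is attracting if $1/2<\theta<a/2$, and it is not attracting if $\theta>a/2$.
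\end{example}

\begin{example}\rm
The same can happen on a convex set with a $C^1$ boundary and a nonzero gradient. Let $C=\{x\in\R^2\mid x_2\ge(x_1)_+^2\}$, $f(x)=x_2-\frac12x_1^2$, $\bar x=0$ and $A=aI$, $a>1$. Then $h(1,0)=1$, $h(-1,0)=-1$, and $h=+\infty$ off the first axis. The direction $(1,0)$ is stable with $\omega(1,0)=1/(a+2)$, and $\Sigma\subseteq\{-1/a,1/(a+2),1\}$. With steps $\theta/k$, the origin is attracting if $1/2<\theta<(a+2)/2$, and it is not attracting if $\theta>(a+2)/2$. Here the stable direction is created by the curvature of $C$.
\end{example}

\section{Conclusion}

Directional optimality, together with the stability of the direction, describes which stationary points attract a relaxed projected gradient method on a closed semialgebraic set. For almost every admissible scaling, the description is exact for deterministic runs with linear rate in $(1-\gamma,1)$. It is also exact for stochastic runs at noncritical points under Assumption~\ref{noise}, apart from finitely many step constants. Necessity for the unrelaxed method and state-dependent noise are not treated here. When noncriticality fails, higher-order terms affect attraction already in one dimension \cite{Kar}, so a complete answer will need directional conditions of higher order.

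\begin{thebibliography}{99}\small
\bibitem{BHS} P. Bianchi, W. Hachem and S. Schechtman, Stochastic subgradient descent escapes active strict saddles on weakly convex functions, arXiv:2108.02072.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.
\bibitem{Chung} K. L. Chung, On a stochastic approximation method, \emph{Ann. Math. Statist.} 25 (1954).
\bibitem{DD} D. Davis and D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, \emph{Found. Comput. Math.} 22 (2022).
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016).
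\bibitem{GYZ} H. Gfrerer, J. J. Ye and J. Zhou, Second-order optimality conditions for non-convex set-constrained optimization problems, arXiv:1911.04076.
\bibitem{JNRS} M. Journ\'ee, Y. Nesterov, P. Richt\'arik and R. Sepulchre, Generalized power method for sparse principal component analysis, \emph{J. Mach. Learn. Res.} 11 (2010).
\bibitem{Kar} K. Karatapanis, One-dimensional system arising in stochastic gradient descent, arXiv:1802.06760.
\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, \emph{Ann. of Math.} 152 (2000).
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, \emph{Math. Program.} 176 (2019).
\bibitem{Li} J. Li, Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298.
\bibitem{MMS} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis, arXiv:1909.00241.
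\bibitem{NLR} M. Nouiehed, J. D. Lee and M. Razaviyayn, Convergence to second-order stationarity for constrained non-convex optimization, arXiv:1810.02024.
\bibitem{OW} G. Olikier and I. Waldspurger, Projected gradient descent accumulates at Bouligand stationary points, arXiv:2403.02530.
\bibitem{OYZ} W. Ouyang, J. J. Ye and B. Zhang, New second-order optimality conditions for directional optimality of a general set-constrained optimization problem, arXiv:2404.17696.
\bibitem{Pau} E. Pauwels, A note on stationarity in constrained optimization, arXiv:2402.09831.
\bibitem{Paw} W. Paw{\l}ucki, Le th\'eor\`eme de Puiseux pour une application sous-analytique, \emph{Bull. Polish Acad. Sci. Math.} 32 (1984).
\bibitem{Pem} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann. Probab.} 18 (1990).
\bibitem{QJM} J. Qiu, L. Jiang and A. Milzarek, A normal map-based proximal stochastic gradient method: convergence and identification properties, arXiv:2305.05828.
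\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Sparse} Strict saddle avoidance and escape times in sparse optimization without strict complementarity, arXiv:2612.49702.
\end{thebibliography}

\end{document}
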